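# Non-Adaptive Proper Learning of Sparse Polynomials: The Optimal Exponent for Large $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-adaptive proper learning of $s$-sparse polynomials in $n$ variables over GF(2), with error $\epsilon$ under the uniform distribution. Bshouty gave a polynomial-time algorithm with $(s/\epsilon)^{\gamma}\log n$ queries, where $2.66\le\gamma\le 6.922$. We give two polynomial-time algorithms that improve this bound.

For $\epsilon=1/s^\beta$ with $\beta>0$ fixed, the first makes $(s/\epsilon)^{\Gamma(\beta)+o(1)}\log n+poly(s/\epsilon)$ queries, for an explicit $\Gamma(\beta)<1$. We prove that this coefficient of $\log n$ is optimal up to the $o(1)$, even with unlimited computational power. The second has no additive term and makes $O((s/\epsilon)^{1.502}\log n)$ queries for all $n$, $s$ and $\epsilon$.

## 1 Introduction

A polynomial over GF(2) is *$s$-sparse* if its multilinear expression has at most $s$ monomials. A learning algorithm has black-box access to such a polynomial $f$ in $n$ variables. With probability at least $2/3$ it must output $h$ with $\Pr_x[f(x)\ne h(x)]\le\epsilon$, where $x$ is uniform. It is *proper* if $h$ is $s$-sparse, and *non-adaptive* if it chooses all its queries before it sees any answer.

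Interpolation and learning of sparse polynomials were studied in [5, 13, 14], among other works. Bshouty [3] gave an adaptive proper algorithm in which the coefficient of $\log n$ in the query complexity is $\tilde O(s)\log(1/\epsilon)$. The recent algorithms of Erginbas et al. [6] are adaptive and assume that coefficients do not cancel, which fails over GF(2).

The first polynomial-time non-adaptive algorithm is due to Bshouty [4], and we know of no later improvement. For $\epsilon=1/s^\beta$ it makes $(s/\epsilon)^{\gamma}\log n$ queries, where $\gamma=2.66+1/(\beta+1)+3.262/\sqrt{\beta+1}$. The same paper studies the best exponent achievable as $n\to\infty$ with unlimited computational power, and gives upper and lower bounds that do not meet.

We determine this exponent and attain it in polynomial time.[^1] Let $H_2$ be the binary entropy function, and define
$$
\Gamma(\beta)=\begin{cases}\dfrac{1+\beta\log(3/2)}{1+\beta}&0<\beta\le3,\\[2ex] \dfrac{\beta H_2(1/\beta)}{1+\beta}&\beta\ge3.\end{cases}
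$$

**Theorem 1.** *Fix $2/3\le q<1$, and let $\alpha=\log\frac{q}{1-q}$ and $\sigma=\log\frac1q$. The $s$-sparse polynomials can be learned properly and non-adaptively in time $\tilde O(n)\,poly(s/\epsilon)$ with*
$$s^{\alpha}\epsilon^{-\sigma}(s/\epsilon)^{o(1)}\log n+poly(s/\epsilon)$$
*queries. In particular, for $\epsilon=1/s^\beta$ with $\beta>0$ fixed, $(s/\epsilon)^{\Gamma(\beta)+o(1)}\log n+poly(s/\epsilon)$ queries suffice.*

For $q=2/3$ the bound is $s\,\epsilon^{-\log(3/2)}(s/\epsilon)^{o(1)}\log n+O(s^{4.5}/\epsilon)$. The additive term dominates when $n$ is small, and our second algorithm has no such term. For $\theta>1$, define $a>1$ and $\tau>0$ by
$$a^{-\theta}+(1+a)^{-\theta}=1,\qquad \tau=\frac{\theta\log a}{\theta-1}.\tag{1}$$

**Theorem 2.** *Fix $\theta>1$ with $\tau\le1$. The $s$-sparse polynomials can be learned properly and non-adaptively in time $\tilde O(n)\,poly(s/\epsilon)$ with $(s/\epsilon^\tau)^{\theta+o(1)}\log n$ queries. In particular, $O((s/\epsilon)^{1.502}\log n)$ queries suffice for all $n$, $s$ and $\epsilon$.*

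**Theorem 3.** *Fix $\beta>0$, and let $\epsilon=1/s^\beta$ and $n\ge(s/\epsilon)^2$. Every non-adaptive learning algorithm for $s$-sparse polynomials, proper or not, makes at least $(s/\epsilon)^{\Gamma(\beta)-o(1)}\log n$ queries.*

For $\beta\ge3$ this lower bound is already in [4], and the new contribution is the matching algorithm. For $\beta<3$ both sides are new. The table compares the exponents of $s/\epsilon$ in the coefficient of $\log n$.

| | $\beta\to0$ | $\beta=1$ | $\beta=2$ | $\beta=4$ |
|---|---|---|---|---|
| [4], polynomial time | 6.922 | 5.467 | 4.877 | 4.319 |
| [4], unlimited time | 1 | 1.5 | 1.333 | 1.2 |
| Theorem 2, no additive term | 1.502 | 1.359 | 1.116 | 0.817 |
| Theorems 1 and 3, optimal as $n\to\infty$ | 1 | 0.792 | 0.723 | 0.649 |
| [4], lower bound | 1 | 0.694 | 0.694 | 0.649 |

We do not determine the query complexity for small $n$. The best exponent that holds for all $n$, $s$ and $\epsilon$ in polynomial time lies between $1$ and $1.502$. We also claim no improvement of the separate algorithm in [4, Section 5], which is designed for $\beta=\Omega(\log s)$.

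Section 2 outlines the proofs and Section 3 contains preliminaries. Sections 4, 5 and 6 prove Theorems 2, 1 and 3, respectively. Section 7 proves the exact learning lemma used in Section 4.

[^1]: Logarithms are to base 2, and $o(1)$ refers to $s/\epsilon\to\infty$. The fixed parameters $\beta,q,\theta$ are rational, and hidden constants and polynomials may depend on them.

## 2 Techniques

**The algorithm for every $n$.** As in [3, 4], we set random variables to zero and learn the resulting *projection* exactly. We measure a projection by its *weight*, where a monomial of degree $d$ weighs $a^d$. We show that weight $W$ can be handled with $W^{\theta+o(1)}\log n$ queries.

We first learn a few projections with a large weight bound. After subtracting the monomials found, most projections are lighter, so we can afford more of them. An overweight projection may produce a wrong answer, and we control this by discarding contradictory answers in pairs, as in the majority vote algorithm [2]. A minimum cut computation then makes the hypothesis proper.

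**The algorithm for large $n$.** We hash the variables into $poly(s/\epsilon)$ buckets and learn all the short monomials of the hashed polynomial. The cost of this step is independent of $n$. It remains to find which variable each relevant bucket stands for. We do this from $q$-biased assignments by a peeling process similar to the decoding of LT codes [11].

The process may leave some buckets unidentified. The main step is an inequality for families of sparse polynomials (Lemma 7), which shows that these buckets have little influence under the uniform distribution.

## 3 Definitions and Preliminary Results

We identify monomials and assignments with subsets of $[n]$, and a polynomial with its set of monomials. Thus $|g|$ is the sparsity of $g$, and addition is symmetric difference. The *projection* $g_x$ consists of the monomials of $g$ contained in $x$. Since $g_x(y)=g(x\cap y)$, a query to $g_x$ is one query to $g$.

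Under the distribution $\mathcal D_p$, the coordinates are independent and equal $1$ with probability $p$. We write $\mu_p$ for the corresponding measure, and $\mu_p(g)$ for $\mu_p(\{x:g(x)=1\})$. Given $\theta$, with $a$ as in (1), the *weight* of $g$ is
$$\|g\|=\sum_{M\in g}a^{|M|}.$$

The failure probability of an exact learning algorithm can be reduced to $\zeta$ by a plurality vote over $O(\log(1/\zeta))$ runs. We sometimes run such an algorithm on a target outside its class. We therefore assume that it outputs $0$ whenever it exceeds its time bound or the sparsity bound of the class.

The following is obtained in [4] by combining its Lemmas 3–7.

**Lemma 1 ([4]).** *The $s$-sparse polynomials of degree at most $d$ can be learned exactly and non-adaptively, with failure probability $\zeta$, from $2^{O(d)}\tilde O(s)\log n\log(1/\zeta)$ queries in time $\tilde O(n)\,poly(2^d,s)\log(1/\zeta)$.*

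**Lemma 2.** *For $t\ge1$, $0\le\pi\le1$ and $0\le x\le y$,*
$$\pi y^t+(1-\pi)x^t\le\big(x+\pi^{1/t}(y-x)\big)^t.$$

*Proof.* Apply Minkowski's inequality to $x+(y-x)Z$, where $Z$ is Bernoulli with mean $\pi$. ∎

The next lemma is well known; see [7, Chapter 2].

**Lemma 3.** *If $U\subseteq\{0,1\}^n$ is upward closed and $t\ge1$, then $\mu_{p^t}(U)\le\mu_p(U)^t$.*

*Proof.* Use induction on $n$. Let $x\le y$ be the $\mu_p$-measures of the two sections of $U$ along the last coordinate. Then $\mu_{p^t}(U)\le p^ty^t+(1-p^t)x^t$, which is at most $\mu_p(U)^t$ by Lemma 2. ∎

The following lemma is proved in Section 7.

**Lemma 4.** *Fix $\theta>1$. The polynomials of weight at most $W$ can be learned exactly and non-adaptively, with failure probability $\zeta$, from $O(W^{\theta+o(1)}\log n\log(1/\zeta))$ queries in time $\tilde O(n)\,poly(W)\log(1/\zeta)$. Here $o(1)$ refers to $W\to\infty$.*

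## 4 The Learning Algorithm

Fix $\theta>1$ and let $p=2^{-\tau}$. By (1),
$$a=p^{-(1-1/\theta)}\qquad\text{and}\qquad ap=p^{1/\theta}.$$
Define
$$\mathrm{cov}(g)=\Pr_{x\sim\mathcal D_p}[g_x\ne0],\qquad \mathrm{err}_W(h)=\Pr_{x\sim\mathcal D_p}\big[h_x\not\subseteq f\ \text{ or }\ \|(f+h)_x\|>W\big].$$
The function $\mathrm{cov}$ is monotone and subadditive on sets of monomials. For $0<W<1$ we have $\mathrm{err}_W(h)=\mathrm{cov}(f+h)$.

### 4.1 The Reduction Algorithms

The following procedure lowers the weight bound from $W$ to $W'$. Its parameters satisfy $N\ge2$, $W\ge1$ and $0<W'\le2N$.

**Refine$(h,W,W',N)$.**

1. Let $R=\lceil(2N/W')^\theta\rceil$, and choose $t$ uniformly from $\{R,\dots,2R-1\}$.
2. For $i=1,\dots,t$, draw $x_i\sim\mathcal D_p$. Run Lemma 4 on $(f+h)_{x_i}$ with bound $W$ and $\zeta=1/N$, using fresh coins. Let $u_i$ consist of the output monomials that are contained in $x_i$.
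3. Say that $i$ and $j$ *conflict* if $(u_i)_{x_j}\ne(u_j)_{x_i}$. Process $i=1,\dots,t$ in order. If $i$ conflicts with a currently kept index, discard both $i$ and one such index. Otherwise keep $i$.
4. Let $u$ be the union of the kept $u_i$, and return $h'=h+u$.

The queries to $f$ do not depend on $h$.

**Lemma 5.** *If $|f|\le s$ and $s\ge1$, then $\mathbf E[\mathrm{err}_{W'}(h')]\le11\,\mathrm{err}_W(h)+16s/N$.*

*Proof.* Let $g=f+h$ and $\delta=\mathrm{err}_W(h)+1/N$. Call $i$ *sound* if $h_{x_i}\subseteq f$ and $u_i=g_{x_i}$. Each index is unsound with probability at most $\delta$. Two sound indices never conflict, so every discarded pair contains an unsound index.

Imagine that the process continues to index $2R$. The expected number of steps that discard a pair is at most $2R\delta$. Hence step $t+1$ discards a pair with probability at most $2\delta$. The point $x=x_{t+1}$ is independent of $h'$, so we may use it to evaluate $\mathrm{err}_{W'}(h')$.

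With probability at least $1-3\delta$, index $t+1$ is sound and conflicts with no kept index. In that case $u_x\subseteq g_x=f_x\setminus h_x$. Therefore $h'_x\subseteq f$, and $(f+h')_x\subseteq G_x$, where $G=f\setminus(h\cup u)$. It remains to bound $\Pr[\|G_x\|>W']$.

Consider first the monomials of $f$ with $p^{|M|}<1/R$. Their expected weight in $f_x$ is at most $sR^{-1/\theta}\le sW'/(2N)$. This weight exceeds $W'/2$ with probability at most $s/N$.

Every other monomial weighs at most $R^{1-1/\theta}\le RW'/(2N)$. Such monomials can contribute more than $W'/2$ only if $|G_x|>K$, where $K=N/R$.

For the analysis, form $f'$ by keeping each monomial of $f$ independently with probability $\min(1,1/K)$. If $|G_x|>K$, then $G_x$ meets $f'$ with probability at least $1/2$. Hence
$$\Pr[|G_x|>K]\le2\,\mathbf E[\mathrm{cov}(G\cap f')].$$

Fix $t$ and $f'$. For $S\subseteq f'$, let $n_S$ count the indices $i\le t$ with $S_{x_i}\neq0$. This variable is binomial, so $\mathbf E\exp(t\,\mathrm{cov}(S)/2-n_S)\le1$. Summing over $S$ and applying Jensen's inequality gives
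$$\mathbf E\max_{S\subseteq f'}\big(t\,\mathrm{cov}(S)/2-n_S\big)\le|f'|.$$

If $i$ is sound and kept, then $x_i$ contains no monomial of $G$, because such a monomial would belong to $u_i$. Thus $n_{G\cap f'}$ is at most twice the number of unsound indices, and its expectation is at most $2t\delta$. Since $t\ge R$ and $\mathbf E|f'|\le s/K$, we get $\mathbf E[\mathrm{cov}(G\cap f')]\le4\delta+2s/N$.

Altogether, $\mathbf E[\mathrm{err}_{W'}(h')]\le11\delta+5s/N$, and the lemma follows. ∎

**Lemma 6.** *For every $N\ge2$ there is a non-adaptive algorithm that makes $O(N^{\theta+o(1)}\log n)$ queries, runs in time $\tilde O(n)\,poly(N)$, and has the following property. For every $s\ge1$ and every $s$-sparse $f$, it outputs a polynomial $h$ with $poly(N)$ monomials such that $\mathbf E[\mathrm{cov}(f+h)]\le s/N$.*

*Proof.* Let $\rho=2^{\sqrt{\log N}}$, $W_i=2N/\rho^i$ and $h_0=0$. Since $\mathbf E\|f_x\|\le s$, we have $\mathrm{err}_{W_0}(h_0)\le s/(2N)$. While $W_i\ge1$, let
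$$h_{i+1}=\text{Refine}(h_i,W_i,W_{i+1},N).$$
There are $O(\sqrt{\log N})$ calls. Each makes at most $(\rho N/W_i)^\theta\, W_i^\theta N^{o(1)}\log n=N^{\theta+o(1)}\log n$ queries.

By Lemma 5, the last hypothesis satisfies $\mathbf E[\mathrm{cov}(f+h)]\le2^{O(\sqrt{\log N})}s/N$. Running the algorithm with a suitable $N^{1+o(1)}$ in place of $N$ gives the result. ∎

### 4.2 Query and Time Complexity

*Proof of Theorem 2.* Let $\lambda=\lceil2s/\epsilon^\tau\rceil$, $T=\lfloor\log s\rfloor+1$ and $N=800\lambda T$. The algorithm has at most $T$ rounds. At the start of round $i=0,1,\dots$ it holds a polynomial $h$ with $|f+h|\le k$, where $k=s/2^i$. Initially $h=0$.

In each round, apply Lemma 6 to $f+h$, and add $h$ to the output to obtain $H$. With probability at least $1-1/(100T)$,
$$\mathrm{cov}(f+H)\le k/(8\lambda).$$
Next draw $poly(\lambda,|H|)$ points from $\mathcal D_p$, without querying them, and let $\widehat{\mathrm{cov}}$ be the empirical version of $\mathrm{cov}$. By Hoeffding's inequality and a union bound, with probability at least $1-1/(100T)$ it is within $1/(8\lambda)$ of $\mathrm{cov}$ on every subset of $H$. Assume that both events occur. Then $\lambda\,\widehat{\mathrm{cov}}(H\setminus f)\le(k+1)/8$.

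Choose $h'\subseteq H$ to minimize
$$|h'|+\lambda\,\widehat{\mathrm{cov}}(H\setminus h').$$
This is a minimum cut problem [12]. Join the source to each monomial with capacity $1$, and each monomial to the points containing it with infinite capacity. Join each point to the sink with capacity $\lambda$ divided by the number of points. The monomials on the sink side of the cut form $h'$.

Comparing $h'$ with $h'\cap f$ and with $H\cap f$ gives, respectively,
$$|h'\setminus f|\le\frac{k+1}8,\qquad \lambda\,\widehat{\mathrm{cov}}(H\setminus h')\le s+\frac{k+1}8.\tag{2}$$
Consequently,
$$\mathrm{cov}(f+h')\le\mathrm{cov}(f+H)+\mathrm{cov}(H\setminus h')\le\frac{s+(k+1)/4}{\lambda}\le\epsilon^\tau.$$

If $|h'|\le s$, output $h'$. The set $\{x:(f+h')_x\ne0\}$ is upward closed and contains every point where $f$ and $h'$ differ. By Lemma 3 with $t=1/\tau$, its uniform measure is at most $\epsilon$.

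If $|h'|>s$, then $|f\setminus h'|<|h'\setminus f|$. By (2), $k\ge7$ and $|f+h'|<(k+1)/4\le k/2$. We start the next round with $h=h'$. Since $k<2$ in round $T-1$, the algorithm outputs a hypothesis within $T$ rounds.

The queries of all rounds can be made in advance. Their number is $TN^{\theta+o(1)}\log n=(s/\epsilon^\tau)^{\theta+o(1)}\log n$, and the time bound follows from Lemma 6.

Finally, $\tau\le1$ is equivalent to $2^{1-\theta}+(1+2^{1-1/\theta})^{-\theta}\le1$. At $\theta=1.5019$ the left side is $0.9999\ldots<1$, which gives the exponent $1.502$. ∎

The values $\theta=2$, $2.5$ and $3$ give $\tau\theta<0.717$, $0.424$ and $0.2702$. These are the values used in the table.

## 5 The Learning Algorithm for Large $n$

Throughout this section, $q$, $\alpha$ and $\sigma$ are as in Theorem 1. Note that $\alpha\ge1$ and $\sigma<1$.

### 5.1 An Inequality for Families of Polynomials

For a family $\mathcal F$ of polynomials, let $U(\mathcal F)$ be the set of points at which some member equals $1$. For $x\in U(\mathcal F)$ define
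$$\kappa_{\mathcal F}(x)=\min\{|g|:g\in\mathcal F,\ g(x)=1\},$$
and let $\kappa_{\mathcal F}(x)=0$ elsewhere.

**Lemma 7.** *For every family $\mathcal F$,*
$$\mathbf E_{x\sim\mathcal D_q}[\kappa_{\mathcal F}(x)^\alpha]\ge\mu_{1/2}(U(\mathcal F))^\sigma.$$

*Proof.* We use induction on the number of variables. The claim is immediate when there are none.

Write each $g\in\mathcal F$ as $A_g+zC_g$, where $z$ is the last variable, and let $B_g=A_g+C_g$. Then $|B_g|\le|A_g|+|C_g|=|g|$. Let $\mathcal F_0$ consist of the $A_g$, let $\mathcal F_1$ consist of the $B_g$, and let $\mathcal F_2$ consist of all the $A_g$, $B_g$ and $C_g$. Write $U_i$ and $\kappa_i$ for their sets and functions, and $\kappa$ for $\kappa_{\mathcal F}$. Then $U_2=U_0\cup U_1$.

We claim that, for every $x$,
$$(1-q)\big(\kappa_0(x)^\alpha+\kappa_1(x)^\alpha\big)+(2q-1)\kappa_2(x)^\alpha\le(1-q)\kappa(x,0)^\alpha+q\,\kappa(x,1)^\alpha.\tag{3}$$
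Outside $U_2$ both sides vanish. On $U_1$, the claim follows from $\kappa_0(x)\le\kappa(x,0)$ and $\kappa_2(x)\le\kappa_1(x)\le\kappa(x,1)$.

Let $x\in U_0\setminus U_1$, and let $g$ attain $\kappa(x,0)$. Then $A_g(x)=C_g(x)=1$. Put $k=|A_g|$ and $\ell=\min(|A_g|,|C_g|)$, so that $\kappa_0(x)\le k$, $\kappa_1(x)=0$ and $\kappa_2(x)\le\ell$. By convexity and $k\ge\ell$,
$$k^\alpha+(2^\alpha-1)\ell^\alpha\le(k+\ell)^\alpha\le|g|^\alpha.$$
Since $(1-q)(2^\alpha-1)=2q-1$, this proves (3).

Let $v\le w$ be the uniform measures of $U_0$ and $U_1$, in increasing order. Take expectations in (3) and apply the induction hypothesis to the three families. This gives
$$\mathbf E[\kappa^\alpha]\ge(1-q)(v^\sigma+w^\sigma)+(2q-1)w^\sigma=qw^\sigma+(1-q)v^\sigma\ge\Big(\frac{v+w}2\Big)^\sigma.$$
The last step is Lemma 2 with $t=1/\sigma$, $\pi=1/2$, $x=v^\sigma$ and $y=w^\sigma$. Since $\mu_{1/2}(U(\mathcal F))=(v+w)/2$, the proof is complete. ∎

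### 5.2 The Algorithm

Let $L=\log(s/\epsilon)$. By decreasing $\epsilon$ by a constant factor, we may assume that $L$ is large. Set
$$j=\lceil\sqrt L\rceil,\qquad D=\big\lceil\sigma^{-1}\log(s^{1+\alpha}\epsilon^{-\sigma})+L^{2/3}\big\rceil,\qquad B=(D+1)4^j,$$
$$m=100s^2(D+1)^2,\qquad\lambda=\alpha s^\alpha(1+\ln s)(100B/\epsilon)^\sigma.$$
Thus $D=O(L)$, $B=2^{O(j)}$ and $\lambda=s^\alpha\epsilon^{-\sigma}2^{O(j)}$.

Choose a uniformly random map $\phi:[n]\to[m]$ from variables to *buckets*. Put each bucket independently into one of $B$ *classes*. A variable belongs to the class of its bucket. Let $f\circ\phi$ be the polynomial obtained by replacing each variable with its bucket.

For each $M\in f$, fix $M^*\subseteq M$ of size $\min(|M|,D+1)$. With probability at least $0.99-o(1)$, the map $\phi$ is injective on $\bigcup M^*$ and each $M^*$ has at most $j$ variables in each class. Indeed, given injectivity, the second condition fails with probability at most $sB((D+1)/B)^j\le sB4^{-L}$. Assume that both conditions hold.

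Let $f'$ consist of the monomials of $f$ of degree at most $D$. Its distance from $f$ is at most $s2^{-D}\le\epsilon/2$. The polynomial $F=f'\circ\phi$ is a renamed copy of $f'$, and it is exactly the part of $f\circ\phi$ of degree at most $D$.

**Step 1: learning $F$.** Apply Lemma 6 to $f\circ\phi$, with $\theta=2$, the corresponding $p$, and $N=100sp^{-D}$. With probability at least $0.99$, the output $h$ satisfies $\mathrm{cov}(f\circ\phi+h)<p^D$. Then $f\circ\phi+h$ has no monomial of degree at most $D$, so we obtain $F$.

**Step 2: the remaining queries.** Do the following for each class $Y$. For an assignment $x$ to the buckets outside $Y$, let $f^x$ be obtained from $f$ by giving each variable outside the class the value of its bucket.

For every power of two $K\le2s$, draw $\lceil C\lambda L^2/K\rceil$ such assignments from $\mathcal D_q$, where $C$ is a large constant. For each of them, make the queries of Lemma 1 to $f^x$, with degree $j$, sparsity $K$, failure probability $1/(100sB)$ and fresh coins. These queries do not depend on the answers in Step 1.

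**Step 3: peeling.** For each class $Y$, write $F=\sum_{Q\subseteq Y}Q\,F_Q$, where $F_Q$ involves only buckets outside $Y$. Let $\mathcal S=\{Q:F_Q\ne0\}$. For $Q\in\mathcal S$, let $\tilde Q$ be the corresponding product of variables of $f'$.

A monomial of $f$ of degree greater than $D$ survives a given assignment with probability at most $q^{D-j}$. There are $\lambda2^{O(j)}$ assignments in all. By the choice of $D$, with probability $1-o(1)$ no such monomial survives any of them. In that case, for every drawn $x$,
$$f^x=\sum_{Q\in\mathcal S:\,F_Q(x)=1}\tilde Q.$$

Maintain the set $\mathcal A\subseteq\mathcal S$ of those $Q$ for which $\tilde Q$ is still unknown. Initially $\mathcal A=\mathcal S$. Write $\mathcal A(x)=\{Q\in\mathcal A:F_Q(x)=1\}$, which we can compute from $F$.

While some $x$ drawn for some $K$ satisfies $1\le|\mathcal A(x)|\le K$, take the first such $x$. Subtract the known monomials from $f^x$ and decode the remainder by Lemma 1. This reveals $\tilde Q$ for every $Q\in\mathcal A(x)$, since $\phi(\tilde Q)=Q$. Remove these $Q$ from $\mathcal A$.

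**Step 4: the hypothesis.** In $F$, replace every bucket whose variable was found by that variable. Replace the other buckets by independent uniform constants. Output the result, which is $s$-sparse.

### 5.3 Proof of Theorem 1

As long as decoding succeeds, the sequence of targets in Step 3 depends only on $f$, the hashing and the drawn assignments. It is thus independent of the coins of Lemma 1. There are at most $sB$ targets, so with probability at least $0.99$ all are decoded correctly.

Fix a class. For $Q\in\mathcal A\subseteq\mathcal S$ define
$$\rho_{\mathcal A}(Q)=\mathbf E_{x\sim\mathcal D_q}\left[\frac{F_Q(x)}{|\mathcal A(x)|}\right],$$
where $0/0=0$. For the analysis, start from $\mathcal A_1=\mathcal S$ and repeatedly remove an element $Q_i$ with $\rho_{\mathcal A_i}(Q_i)\ge1/\lambda$ to form $\mathcal A_{i+1}$. Let $\mathcal A^*$ be the set that remains when no such element exists. This sequence does not depend on the drawn assignments.

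Split the expectation $\rho_{\mathcal A_i}(Q_i)$ according to the dyadic range of $|\mathcal A_i(x)|$. For some power of two $K\le2s$ we get
$$\Pr_{x\sim\mathcal D_q}\big[F_{Q_i}(x)=1\text{ and }|\mathcal A_i(x)|\le K\big]\ge\frac{K}{2\lambda(L+2)}.$$
With probability at least $1-4^{-L}$, some assignment drawn for $K$ satisfies this event. With probability $1-o(1)$, this holds for all $i$ and all classes.

In that case Step 3 ends with $\mathcal A\subseteq\mathcal A^*$. Otherwise, let $Q_i$ be the first element of the sequence that is still in $\mathcal A$. Then $\mathcal A\subseteq\mathcal A_i$, and the assignment just described would allow another step.

Now let $\mathcal F=\{F_Q:Q\in\mathcal A^*\}$. If $\kappa_{\mathcal F}(x)\ge k\ge1$, then $\mathcal A^*(x)$ is nonempty and each of its elements has $|F_Q|\ge k$. Since $\sum_Q|F_Q|\le s$,
$$\Pr_{x\sim\mathcal D_q}[\kappa_{\mathcal F}(x)\ge k]\le\sum_{Q\in\mathcal A^*:\,|F_Q|\ge k}\rho_{\mathcal A^*}(Q)\le\frac{s}{k\lambda}.$$
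It follows that
$$\mathbf E[\kappa_{\mathcal F}^\alpha]\le\sum_{k=1}^s\alpha k^{\alpha-1}\frac{s}{k\lambda}\le\frac{\alpha s^\alpha(1+\ln s)}{\lambda}=\Big(\frac{\epsilon}{100B}\Big)^\sigma.$$
By Lemma 7, $\mu_{1/2}(U(\mathcal F))\le\epsilon/(100B)$.

For $x\notin U(\mathcal F)$, the polynomial $F(x,\cdot)$ does not depend on the unidentified buckets of this class. Take a uniform assignment to all the buckets and resample the unidentified ones, one class at a time. Every intermediate assignment is uniform, so the value of $F$ changes with probability at most $\epsilon/100$.

Hence the expected distance of the output from $f'$ is at most $\epsilon/100$, and with probability at least $0.98$ the distance is at most $\epsilon/2$. The total failure probability is at most $0.05+o(1)$.

Step 1 makes $(sp^{-D})^{2+o(1)}=poly(s/\epsilon)$ queries. For $q=2/3$ this is $O(s^{4.5}/\epsilon)$, because $\log(1/p)<0.359$. Step 2 makes
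$$\lambda2^{O(j)}\log n=s^\alpha\epsilon^{-\sigma}(s/\epsilon)^{o(1)}\log n$$
queries. The time bound follows from Lemmas 1 and 6.

Finally, let $\epsilon=1/s^\beta$, and take $q=2/3$ if $\beta\le3$ and $q=1-1/\beta$ if $\beta\ge3$. In both cases $\alpha+\beta\sigma=(1+\beta)\Gamma(\beta)$. ∎

## 6 The Lower Bound

We extend the construction of [4, Theorem 8] by replacing its single hidden variable with a hidden parity.

*Proof of Theorem 3.* Let $d=\lfloor\log(1/\epsilon)\rfloor-3$. Fix an integer $0\le r\le\min(d,\log s)$, and let $k=\lfloor s/2^r\rfloor$. For an $r$-subset $J\subseteq[d]$ and a $k$-subset $I\subseteq[n]\setminus[d]$, define
$$T_J=\prod_{i\in J}(1+x_i)\prod_{i\in[d]\setminus J}x_i,\qquad f_{J,I}=T_J\sum_{i\in I}x_i.$$
These polynomials are $s$-sparse, and any two are at distance at least $2^{-d-1}>2\epsilon$. A successful hypothesis therefore determines $(J,I)$.

Choose $(J,I)$ uniformly. By averaging, we may assume that the algorithm is deterministic and makes a fixed set of $Z$ queries. Each query satisfies at most one $T_J$. Hence, for at least half of the sets $J$, at most $2Z/\binom dr$ queries satisfy $T_J$. Given $J$, all other answers are zero.

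Suppose that $2Z/\binom dr\le\log\binom{n-d}k-2$. For each such $J$, the algorithm then identifies $I$ with probability at most $1/4$. Its overall success probability is at most $5/8<2/3$, a contradiction. Since $n\ge(s/\epsilon)^2$, we conclude that
$$Z=\Omega\left(\binom dr2^{-r}s\log n\right).$$

For $\beta\le3$, take $r=\lfloor d/3\rfloor$, so that $\binom dr2^{-r}=\Omega((3/2)^d/d)$. For $\beta\ge3$, take $r=\lfloor\log s\rfloor$, so that $\binom dr=s^{\beta H_2(1/\beta)-o(1)}$. In both cases $Z\ge(s/\epsilon)^{\Gamma(\beta)-o(1)}\log n$. ∎

## 7 Proof of Lemma 4

We first show that a small query set exists, and then make the algorithm efficient. Let $\xi=a^{-\theta}$, so that $1-\xi=(1+a)^{-\theta}$. A polynomial of weight at most $W$ has at most $W$ monomials and degree at most $\log_aW$.

### 7.1 A Small Query Set

The first lemma is a weighted form of [3, Lemma 3], whose underlying induction goes back to [5, 13].

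**Lemma 8.** *If $v\ne0$, then $\mu_\xi(v)\|v\|^\theta\ge1$.*

*Proof.* Use induction on the number of variables, the case $v=1$ being clear. Write $v=A+zC$.

If $A=0$, then $\mu_\xi(v)=\xi\mu_\xi(C)$ and $\|v\|=a\|C\|$. If $A=C$, then $\mu_\xi(v)=(1-\xi)\mu_\xi(C)$ and $\|v\|=(1+a)\|C\|$. In both cases the product in the lemma is the same for $v$ and $C$. Otherwise both restrictions $A$ and $A+C$ are nonzero and have weight at most $\|v\|$, and the induction hypothesis applies to each. ∎

**Lemma 9.** *Let $u$ be a polynomial in $b\ge1$ variables. The number of polynomials $v$ in these variables with $\|v\|\le W$ and $\mu_\xi(v+u)\le\mu$ is at most $2^{O(b^3\mu W^\theta)}$.*

*Proof.* Let $c=2^{\theta+1}$ and $Z=4(b+1)\log(2^b+1)$. We prove by induction on $i\le b$ that, for $i$ variables and all $u,\mu,W$, the count is at most $2^{(i+1)Zc\mu W^\theta}$.

If $c\mu W^\theta<1$, the count is at most one, by Lemma 8 applied to the sum of two solutions. Assume that $c\mu W^\theta\ge1$. The case $i=0$ is then clear.

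Write $v=A+zC$, and let $u_0,u_1$ be the restrictions of $u$ to $z=0,1$. Classify the solutions by the four numbers
$$m_0=\mu_\xi(A+u_0),\quad m_1=\mu_\xi(A+C+u_1),\quad W_0=\|A\|,\quad W_1=\|C\|.$$
Each is determined by at most $b+1$ integers in $[0,2^b]$, so there are at most $2^Z$ classes. Also $(1-\xi)m_0+\xi m_1\le\mu$ and $W_0+aW_1\le W$.

Within a class, we can choose $A$ and then $C$, or choose $A+C$ and then $C$. By induction, the class has size at most $2^{iZc\min(E_1,E_2)}$, where
$$E_1=m_0W_0^\theta+m_1W_1^\theta,\qquad E_2=m_0W_1^\theta+m_1(W_0+W_1)^\theta.$$
It suffices to show that $\min(E_1,E_2)\le\mu W^\theta$.

If $W_0\le W_1$, then $W_0\le W/(1+a)$ and $W_1\le W/a$, so $E_1\le\mu W^\theta$. If $W_0>W_1$, Lemma 2 gives
$$(1-\xi)W_0^\theta+\xi W_1^\theta\le\Big(\frac{W_0+aW_1}{1+a}\Big)^\theta\le(1-\xi)W^\theta,$$
$$(1-\xi)W_1^\theta+\xi(W_0+W_1)^\theta\le\Big(\frac{W_0+aW_1}{a}\Big)^\theta\le\xi W^\theta.$$
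Hence $(1-\xi)E_1+\xi E_2\le\mu W^\theta$. ∎

**Lemma 10.** *For $n,W\ge2$ there is a set of $W^\theta(\log(nW))^{O(1)}$ points on which no nonzero polynomial of weight at most $W$ vanishes identically.*

*Proof.* Let $d=\max(1,\log_aW)$. Choose an integer $J=(\log(nW))^{O(1)}$ such that $J\ge8d$ and $J^{\theta-1}\ge Cd^\theta\log n$, for a large constant $C$. We construct such a set $H(w)$ for every weight bound $w\le W$, with $H(w)=\emptyset$ for $w<1$.

Consider first the nonzero polynomials of weight at most $w$ with at most $J$ relevant variables. By Lemma 8, each has measure $\mu_\xi$ in a range $(2^{i-1}w^{-\theta},2^iw^{-\theta}]$ with $i\ge0$. By Lemma 9, the $i$th range contains at most $n^J2^{O(J^32^i)}$ of them. By a union bound, some set of at most $\Lambda w^\theta$ points drawn from $\mathcal D_\xi$ hits them all, where $\Lambda=O(J^3+J\log n)$. Include this set in $H(w)$.

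Now suppose that $v$ has weight at most $w$, and that its set $V$ of relevant variables satisfies $r/2<|V|\le r$ for a power of two $r>J$. Let $\partial_iv$ be the coefficient of $x_i$ in $v$. Since $\sum_i\|\partial_iv\|\le dw$, a set $V'\subseteq V$ of at least $r/4$ variables satisfies $\|\partial_iv\|\le4dw/r$.

A random set $G$ of density $1/r$ meets $V$ in a single element, which lies in $V'$, with probability at least $1/(4e)$. There are at most $(2n+1)^r$ pairs $(V,V')$. So some family $\mathcal G_r$ of $O(r\log n)$ sets contains such a $G$ for every pair, as in [10]. For this $G$, with $G\cap V=\{i\}$,
$$v(y)+v(y\oplus G)=\partial_iv(y).$$
It therefore suffices to include $y$ and $y\oplus G$ in $H(w)$, for all such $r$, all $G\in\mathcal G_r$ and all $y\in H(4dw/r)$.

Since $4d/r\le1/2$, the recursion terminates. By induction and the choice of $J$,
$$|H(w)|\le\Lambda w^\theta+\sum_{r>J}O(r\log n)\cdot2\Lambda(4dw/r)^\theta\le2\Lambda w^\theta.\qquad∎$$

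### 7.2 The Efficient Algorithm

The next reduction is a variant of the variable hashing in [3, 4].

**Lemma 11.** *Non-adaptive exact learning of polynomials of weight at most $W$ in $n$ variables reduces to $O(\log n)$ non-adaptive instances with $poly(W)$ variables. The reduction takes $\tilde O(n)$ time per query and $\tilde O(n)\,poly(W)$ additional time.*

*Proof.* Choose a random map $\phi:[n]\to[m]$, with $m=poly(W)$. With probability at least $0.99$, it is injective on the at most $W\log_aW$ relevant variables of the target $g$. Learn $g\circ\phi$.

Give each $i\in[n]$ a word $c(i)$ in a binary code of length $O(\log n)$ and constant relative distance $\delta$ [9]. For each position $t$, learn $g\circ\phi_t$, where $\phi_t(i)=(\phi(i),c_t(i))$. Use a sufficiently small constant failure probability in each run. By Markov's inequality, with probability at least $0.99$ less than a $\delta/2$ fraction of these runs fail.

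Every successful run reveals $c_t(i)$ for each relevant variable $i$. A nearest codeword search then identifies the variable behind each bucket of $g\circ\phi$. ∎

The following lemma adapts the multistage decoding of generalized concatenated and tensor product codes [1, 8]. Partition the variables into blocks $X_1,\dots,X_B$. Give each monomial $Q$ within a block a weight $\omega(Q)\ge1$, with $\omega(\emptyset)=1$. Define $\omega(M)=\prod_j\omega(M\cap X_j)$ and $\omega(g)=\sum_{M\in g}\omega(M)$.

**Lemma 12.** *Suppose that, for every block and every $1\le w\le2W$, the polynomials in that block with $\omega(g)\le w$ can be learned exactly and non-adaptively with at most $\Lambda w^\theta$ queries, time $T$ and failure probability $\zeta$. Then all polynomials with $\omega(g)\le W$ can be learned exactly and non-adaptively with at most*
$$Z=(2^\theta\Lambda\log(2W))^BW^\theta$$
*queries, time $poly(Z,n)\,T$ and failure probability $O(BZW\zeta)$.*

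*Proof.* We use induction on $B$, the case $B=1$ being the assumption. Write $g=\sum_PP\,g_P$, where $g_P$ is a polynomial in the last block and $P$ is a monomial in the other blocks.

The algorithm has phases $i=0,\dots,\lfloor\log W\rfloor$. At the start of phase $i$ it holds polynomials $\hat g_P$ such that $\hat g_P=g_P$ whenever $\omega(g_P)<2^i$. Initially they are all zero.

In phase $i$, generate the queries of the algorithm for the last block with bound $2^{i+1}$. For each such query $y$, let
$$e_y=\sum_P\big(g_P(y)+\hat g_P(y)\big)P.$$
Only those $P$ with $\omega(g_P)\ge2^i$ can occur in $e_y$. Hence $\omega(e_y)\le W/2^i$. Learn $e_y$ recursively with fresh coins. A query to $e_y$ at $x$ requires only the value $g(x,y)$, so the queries are non-adaptive.

We now know $g_P(y)$ for all $P$ and all these $y$. For each $P$, give these answers to the block algorithm and let $\hat g_P$ be its output. A single run serves all $P$ whose answers are all zero, so at most $W+1$ runs are needed. This restores the invariant, and after the last phase $\hat g_P=g_P$ for all $P$.

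Phase $i$ makes at most
$$\Lambda2^{(i+1)\theta}(2^\theta\Lambda\log(2W))^{B-1}(W/2^i)^\theta$$
queries, and summing over the phases gives $Z$. The whole recursion invokes a block algorithm $O(BZ)$ times. Each invocation must succeed on at most $W+1$ targets, including the zero polynomial, and these are fixed independently of its coins. A union bound gives the failure probability. ∎

Call a non-adaptive exact algorithm for weight at most $W$ *economical* if it makes $O(W^{\theta+o(1)}\log n)$ queries and succeeds with probability at least $2/3$.

**Lemma 13.** *Suppose that an economical algorithm runs in time $\tilde O(n)\,T(W)$, where $T$ is nondecreasing. Then some economical algorithm runs in time*
$$\tilde O(n)\,poly(W)\,T\big(2^{O((\log\log W)^2)}\big).$$

*Proof.* We may assume that $W$ is large and, by Lemma 11, that $n=poly(W)$. Let $\ell=\lceil(\log\log W)^2\rceil$ and $B=\lceil(\log_aW)/\ell\rceil$. Put each variable independently into one of $B$ blocks. For a large integer constant $A$, let $b=3A\ell$ and define
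$$\omega(Q)=\begin{cases}a^{|Q|}&|Q|\le b,\\(aA)^{|Q|}&|Q|>b.\end{cases}$$

Let $M$ be a monomial of the target $g$, so that $|M|\le B\ell$. We have $A^i\le2^{-b}(2A)^i$ for $i>b$. Summing over the possible sets $J$ of blocks in which $M$ has more than $b$ variables gives
$$\mathbf E\left[\frac{\omega(M)}{a^{|M|}}\right]\le\sum_{J\subseteq[B]}2^{-b|J|}\Big(1+\frac{2A|J|}B\Big)^{B\ell}\le\sum_{J\subseteq[B]}\big(2^{-3A\ell}e^{2A\ell}\big)^{|J|}\le2^B.$$
So with probability at least $0.99$, we have $\omega(g)\le W'$, where $W'=100\cdot2^BW=W^{1+o(1)}$.

We apply Lemma 12 with bound $W'$ and $\zeta=W^{-\theta-3}$. There are two cases for the block algorithms.

- If $w\le A^b$, use the given economical algorithm, which applies because $\|\cdot\|\le\omega(\cdot)$. It makes at most $2^{o(\ell)}w^\theta$ queries.
- If $w>A^b$, a block polynomial of $\omega$-weight at most $w$ has at most $w$ monomials and degree at most $\log_Aw$. For large enough $A$, Lemma 1 learns it with $w^\theta(\log W)^{O(1)}$ queries in time $poly(W)$.

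Thus we may take $\Lambda=2^{o(\ell)}$. The total number of queries is $2^{o(\ell B)}(W')^\theta=W^{\theta+o(1)}$, and the failure probability in Lemma 12 is $o(1)$. The given algorithm is used only with weight bounds at most $A^b=2^{O(\ell)}$, which gives the running time. ∎

*Proof of Lemma 4.* On $poly(W)$ variables, find by exhaustive search the set of Lemma 10 for weight $2W$. The answers on this set determine any polynomial of weight at most $W$, and a second exhaustive search finds it. By Lemma 11, this gives an economical algorithm with $T(W)=2^{poly(W)}$.

Apply Lemma 13 twice. Exhaustive search is then used only with weight bounds at most
$$2^{O((\log\log\log W)^2)}=(\log W)^{o(1)},$$
where it takes time $W^{o(1)}$. The resulting algorithm is economical and runs in time $\tilde O(n)\,poly(W)$. A plurality vote reduces its failure probability to $\zeta$. ∎
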